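# A Note on Universal Support Recovery at Low SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—In fixed dimensions, the optimal estimate of the support of a sparse Gaussian vector reduces to thresholding as the SNR vanishes, whatever fraction of errors is tolerated. This note asks how low the SNR must be when the signal length $n$ is large. For random sampling matrices, thresholding is shown to be near-optimal if and only if the SNR is $o(n^{-1/3})$, and its loss is computed with a sharp constant. From this scale on, no support is near-optimal for two different error fractions given typical samples. Nevertheless, one explicit estimator remains near-optimal in overall error probability for every fixed error fraction other than that of a random guess. It infers which error fraction to optimize from the energy of the samples.**

## I. Introduction

Support recovery asks for the locations of the $k$ non-zero entries of a vector $\mathbf x\in\mathbb R^n$, given $m$ noisy linear samples. For a Gaussian prior, Reeves and Gastpar [1] identified the estimate that minimizes the probability of making more than a fraction $\alpha$ of errors. This estimate depends on $\alpha$ and involves sums over exponentially many supports. They showed, however, that for a fixed matrix $A$ and fixed samples $\mathbf y$ it equals the thresholding estimate once the relative signal power $P$ is below some value $P_{A,\mathbf y}$.

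Low SNR thus gives two things at once: thresholding is optimal, and one estimator serves every $\alpha$. It is natural to ask how far each property extends in high dimensions, and whether the two fail together.

We show that they do not. Thresholding loses its near-optimality at $P\asymp n^{-1/3}$, and at the same scale the optimal estimates for different $\alpha$ become incompatible. A universal estimator still exists beyond this point, and it needs only three matrix-vector products.

## II. Results

We use the model of [1], scaled to unit noise variance:
$$\mathbf y=\sqrt P\,A\mathbf x+\mathbf w .$$
The support $S$ is uniform over the subsets of size $k$. The non-zero entries of $\mathbf x$ and the entries of $\mathbf w$ are i.i.d. $\mathcal N(0,1)$. The columns of $A$ are independent and uniform on the unit sphere. The estimator knows $A$, and probabilities include the average over $A$.

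Put $\kappa=k/n$ and $\rho=m/n$. Throughout, $n\to\infty$, $\kappa\to\kappa_0\in(0,\frac12)$, $\rho\to\rho_0\in(0,\infty)$, and $P\to0$ at an arbitrary rate. The error fraction $\alpha\in[0,1)$ is fixed and differs from $1-\kappa_0$, the distortion of a random guess.

Estimates have size $k$, and the distortion is $d(\hat s,s)=1-|\hat s\cap s|/k$. Let $e(\hat s)=\Pr\{d(\hat s,S)>\alpha\}$, and let $e^*$ be its minimum over all estimators. The *regret* of $\hat s$ is
$$\Lambda(\hat s;\alpha)=\log\frac{e(\hat s)}{e^*}+\log\frac{1-e^*}{1-e(\hat s)} .$$
We call $\hat s$ *near-optimal* if $\Lambda\to0$. This means that its error and success probabilities are both within a factor $1+o(1)$ of optimal.

For $\zeta\sim\mathcal N(0,1)$ with density $\phi$, define $\tau$ by $\Pr\{|\zeta|>\tau\}=\kappa$, and let $\beta=\mathbb E[\zeta^2;|\zeta|>\tau]=\kappa+2\tau\phi(\tau)$. For $v=(v_1,v_0)\in\mathbb R^2$, set
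$$J(v)=\frac{\beta-\kappa}{2\rho}\big[\beta v_1^2+(1-\beta)v_0^2\big],\qquad v_\alpha=\Big(1-\alpha,\frac{\alpha\kappa}{1-\kappa}\Big),\qquad \gamma_\alpha=1-\frac{\alpha}{1-\kappa}.$$

Let $z=A^T\mathbf y$ and $H=A^TA-I$. The *thresholding* (TH) estimate $\hat s_{\rm TH}$ indexes the $k$ largest values of $|z_i|$. Let $\mu(v)\in\mathbb R^n$ equal $v_1$ on $\hat s_{\rm TH}$ and $v_0$ elsewhere. The *cancellation* estimate $\hat s_v$ indexes the $k$ largest values of
$$z_i^2-2Pz_i\,\xi_i(v),\qquad \xi(v)=H\big(\mu(v)\circ z\big),$$
where $\circ$ is the entrywise product. The choice $v=0$ gives thresholding.

**Theorem 1 (Fixed weights).** *For every fixed $v$,*
$$\Lambda(\hat s_v;\alpha)=\big(|\gamma_\alpha|\,J(v-v_\alpha)+o(1)\big)\,nP^3+o(1).$$
*In particular, thresholding is near-optimal if and only if $nP^3\to0$.*

The best weights depend on $\alpha$, and this conflict is not special to cancellation. For a support $u$, define $\Lambda(u;\alpha\mid A,\mathbf y)$ as above, with all probabilities conditioned on $(A,\mathbf y)$.

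**Proposition 1.** *Let $\alpha\ne\alpha'$ be two error fractions as above. With probability tending to one, every support $u$ satisfies*
$$\frac{\Lambda(u;\alpha\mid A,\mathbf y)}{|\gamma_\alpha|}+\frac{\Lambda(u;\alpha'\mid A,\mathbf y)}{|\gamma_{\alpha'}|}\ \ge\ \Big(\tfrac12J(v_\alpha-v_{\alpha'})-o(1)\Big)nP^3-o(1).$$

Despite this, the estimator need not be told $\alpha$. Let $\hat\alpha$ be the point of $[0,1]$ nearest to
$$\frac{1-\kappa}{\beta-\kappa}\Big(\beta-\frac{\|\mathbf y\|^2-m}{nP}\Big).$$
The *energy-calibrated* (EC) estimate $\hat s_{\rm EC}$ is the cancellation estimate with weights $v_{\hat\alpha}$.

**Theorem 2 (Universality).** *There is a constant $C=C(\alpha,\kappa_0,\rho_0)$ such that*
$$\Lambda(\hat s_{\rm EC};\alpha)\le C\,nP^{13/4}+o(1).$$
*In particular, if $P=o(n^{-4/13})$, then $\hat s_{\rm EC}$ is near-optimal for every fixed $\alpha\neq1-\kappa_0$.*

## III. Discussion

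The closest earlier result is Theorem 2 of [1], which holds the dimensions fixed. In high dimensions, thresholding is known to match the scaling of optimal recovery at low SNR [2], and its limiting distortion is known exactly [3]. The typical performance of Bayes estimation has since been determined [4], [5], and estimators tuned to additive error metrics are studied in [6]. For uncompressed observations, the Bayes optimality of thresholding is studied in [7]. To our knowledge, none of this work compares error probabilities under compression up to a factor $1+o(1)$.

The exponent $1/3$ has a simple explanation. Interference between columns moves the effective value of each $z_i$ by order $P$. About $nP$ indices lie this close to the threshold, and placing one of them correctly gains order $P^2$ in log-probability.

Proposition 1 and Theorem 2 are consistent because they concern different samples. At low SNR, either success or error is exponentially rare, depending on the sign of $\gamma_\alpha$. The rare event comes from samples whose excess energy $\|\mathbf y\|^2-m$ is about $nP$ times a strictly decreasing function of $\alpha$. The noise energy fluctuates only by order $\sqrt n$. Hence, for $P\gg n^{-1/2}$, different error fractions are decided on nearly disjoint sets of samples. This separation sets in before the conflict does.

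Since $P$ may vanish arbitrarily slowly, the results also describe exponents at a small fixed SNR. Thresholding misses the optimal exponent of the rare event by $(|\gamma_\alpha|J(v_\alpha)+o(1))P^3$ as $P\to0$, while $\hat s_{\rm EC}$ misses it by $O(P^{13/4})$. We do not claim that $13/4$ is sharp, and we do not treat $\alpha=1-\kappa_0$.

Several ingredients are borrowed. Weighted interference cancellation is classical in multiuser detection [8]. The Gaussian conditioning in Lemma 3 is the first step of the usual analysis of message passing [9]. Universality relative to an informed optimum is studied in [10], and universal strategies for exponential loss criteria in [11].

## IV. Proofs

Supports are identified with their indicator vectors. We write $t=\hat s_{\rm TH}$, $G=A^TA$ and $z^2=z\circ z$. A set used as a subscript denotes a subvector or a principal submatrix. Put
$$\epsilon=P^{1/4},\qquad K=\log(1/P),\qquad X=\sum_i z_i^2\,\mathbf 1\{|z_i|>K\}.$$
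Positive constants $c,C$ do not depend on $n$ or $P$, and $n$ is always large. Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use three facts.

- (F1) A sum of independent Bernoulli variables with integer mean has a mode at its mean [12].
- (F2) The singular values of a standard Gaussian $j\times l$ matrix lie within $\sqrt l+x$ of $\sqrt j$, except with probability $2e^{-x^2/2}$ [13].
- (F3) Under any product measure on $\{0,1\}^n$, a function $f(s)=\langle b,s\rangle+s^TBs$ with $\|B\|\le c$ satisfies $\log\mathbb Ee^{f-\mathbb Ef}\le C(\|b\|^2+n\|B\|^2)$. This combines the Hanson–Wright inequality [14] with Hoeffding's lemma.

### A. Proof of Theorem 1

Let $\Pr_0$ be the law under which $\mathbf y\sim\mathcal N(0,I)$ is independent of $A$. The log-likelihood ratio of a support $s$ against $\Pr_0$ is
$$\ell(s)=\Phi(s)-\tfrac12\log\det(I+PG_s),\qquad \Phi(s)=\tfrac P2z_s^T(I+PG_s)^{-1}z_s .$$

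We first describe the rare event. If $\gamma_\alpha>0$, let $r=\lfloor\alpha k\rfloor$ and $\mathcal R(u)=\{s:|s\setminus u|\le r\}$. If $\gamma_\alpha<0$, let $r=\lfloor\alpha k\rfloor+1$ and $\mathcal R(u)=\{s:|s\setminus u|\ge r\}$. In both cases $\mathcal R(u)$ contains a fraction $p_0\le e^{-cn}$ of all supports. Write $v^*=v_{r/k}$ and $\gamma=\gamma_{r/k}=v_1^*-v_0^*$, and let $\mu^u$ equal $v_1^*$ on $u$ and $v_0^*$ elsewhere.

Let $Z(u)$ be the average of $e^{\ell}$ over $\mathcal R(u)$, and let $\nu_u$ be the law on $\mathcal R(u)$ proportional to $e^\ell$. Then $\Pr\{S\in\mathcal R(\hat s)\}=p_0\,\mathbb E_0Z(\hat s)$. The optimal estimate attains $M=\max_uZ(u)$ if $\gamma>0$, and $M=\min_uZ(u)$ if $\gamma<0$. Define
$$\lambda(u)=|\log Z(u)-\log M|,\qquad dQ=\frac{M}{\mathbb E_0M}\,d{\Pr}_0 .$$

Choose $C_0$ so that $\mathcal B=\{\|A\|\le C_0,\ \|\mathbf y\|^2\le C_0n\}$ fails with probability at most $e^{-2n}$ under both $\Pr$ and $\Pr_0$. Since $Z(u)\le2^n\,d\Pr/d\Pr_0$, the event $\mathcal B^c$ contributes at most $e^{-n}$ to any $\mathbb E_0Z(\hat s)$. On $\mathcal B$,
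$$\ell(s)=\tfrac P2(\|z_s\|^2-k)+O(nP^2)=O(nP).\tag{1}$$
Thus the rare event has vanishing probability for every estimator, and
$$\Lambda(\hat s;\alpha)=\big|\log\mathbb E_Q\,e^{-\operatorname{sgn}(\gamma)\lambda(\hat s)}\big|+o(1).\tag{2}$$

Next, define $\Gamma(u)=\|z_t\|^2-\|z_u\|^2\ge0$ and
$$f_v(u)=-\tfrac12\Gamma(u)-P\langle u-t,\,z\circ\xi(v)\rangle,\qquad F(v)=\max_uf_v(u).$$
The maximum is attained at $\hat s_v$. The function $f_v(u)$ is affine in $v$ and $f_v(t)=0$, so $F$ is convex and non-negative. Given $u$, let $T=u\triangle t$, and let $\pi$ be a permutation that swaps $t\setminus u$ with $u\setminus t$ in pairs and fixes all other indices. Then $\mathcal R(u)=\pi\mathcal R(t)$.

If the remainder in (1) were absent, $t$ would be exactly optimal. Indeed, suppose $u'$ is obtained from $u$ by replacing $j$ with $i$, where $|z_i|\ge|z_j|$. The same replacement maps the supports that leave the Hamming ball onto those that enter it, and does not lower their weights. Hence $\lambda(t)=O(nP^2)$ on $\mathcal B$. Also, $\pi$ changes $\|z_s\|^2$ by at most $\Gamma(u)$, and $f_v(\hat s_v)\ge0$ gives $\Gamma(\hat s_v)=O(nP)$. For bounded $v$ we conclude that
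$$\lambda(\hat s_v)=O(nP^2)\quad\text{on }\mathcal B.\tag{3}$$
This proves both theorems when $P<n^{-3/5}$, and Proposition 1 is trivial there. By passing to subsequences, we assume from now on that $P\ge n^{-3/5}$.

The proof uses four lemmas. The first replaces the constraint $s\in\mathcal R(u)$ by independence.

**Lemma 1.** *Let $h\in[0,\delta]^n$ with $\delta\ge0$ small enough. There is a product measure $p$ on $\{0,1\}^n$ whose mean $\tilde\mu$ satisfies $\|\tilde\mu-\mu^u\|_\infty\le\delta$, such that the law on $\mathcal R(u)$ proportional to $e^{\langle h,s\rangle}$ is at most $n^2p$.*

*Proof:* The case $r=0$ is trivial. Otherwise, let $\operatorname{logit}\tilde\mu_i$ equal $h_i+l_1$ on $u$ and $h_i+l_0$ elsewhere. Choose $l_1,l_0$ so that $\tilde\mu$ sums to $k-r$ on $u$ and to $r$ elsewhere. Then $0\le\operatorname{logit}v_j^*-l_j\le\delta$. This gives the bound on $\tilde\mu$ and shows that $l_1-l_0$ has the sign of $\gamma$.

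Consequently $p(s)e^{-\langle h,s\rangle}$ is constant on the sphere $\{|s|=k,\ |s\setminus u|=r\}$ and no smaller on the rest of $\mathcal R(u)$. By (F1), this sphere has $p$-probability at least $1/((k+1)(n-k+1))\ge n^{-2}$. ∎

Under $\Pr_0$, given $\mathbf y$ with $\|\mathbf y\|^2\le 3m/2$, the $z_i$ are i.i.d. scaled coordinates of a uniform point on the sphere. Comparison with Gaussian moments gives $\mathbb E_0[e^{z_i^2/4}\mid\mathbf y]\le2$. Therefore
$$\mathbb E_0[e^{X/8}\mid\mathbf y]\le e^{nP^4},\qquad {\Pr}_0\{X=0\mid\mathbf y\}\ge e^{-nP^4}.\tag{4}$$
Let $\hat\tau$ be the $k$th largest $|z_i|$. Let $\mathcal C\subset\mathcal B$ be the event that each of
$$\|\mathbf y\|^2-m,\quad\|z\|^2-n,\quad\|z_t\|^2-\beta n,\quad n(\hat\tau-\tau),\quad X$$
has absolute value at most $C\epsilon n$. Then $\Pr_0(\mathcal C^c)\le e^{-c\epsilon^2n}$. This follows from (4) and Bernstein's inequality, applied to the two norms, to $\sum z_i^2\mathbf 1\{|z_i|>\tau\}$, and to the numbers of $|z_i|$ above $\tau$ and $\tau\pm C\epsilon$.

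**Lemma 2.** *(a) If $\Pr_0(\mathcal E)\le e^{-cnP}$, then $Q(\mathcal E)\le e^{-c'nP}$ for some $c'>0$. (b) $\mathbb E_Q[e^{X/16};\mathcal C]\le e^{CnP^4}$.*

*Proof:* On $\mathcal C$, apply Lemma 1 with $h=0$, and apply Hoeffding's inequality to the coordinates with $|z_i|\le K$. All but a fraction $2n^2e^{-2\epsilon^2n/K^4}$ of the $s\in\mathcal R(u)$ satisfy $\|z_s\|^2=\langle\mu^u,z^2\rangle+O(\epsilon n)$. Since $\ell=O(nP)$ and $\epsilon^2/K^4\gg P$, the exceptions have $\nu_u$-mass at most $e^{-nP}$. Hence, uniformly in $u$,
$$\log Z(u)+\tfrac{Pk}2=\tfrac P2\langle\mu^u,z^2\rangle+O(\epsilon nP),\qquad \mathbb E_{\nu_u}\Phi=\tfrac P2\langle\mu^u,z^2\rangle+O(\epsilon nP).\tag{5}$$
Now $\langle\mu^u,z^2\rangle=\langle\mu^t,z^2\rangle-\gamma\Gamma(u)$. So every optimal $u$ has
$$\langle\mu^u,z^2\rangle=n\psi+O(\epsilon n),\qquad\psi=\beta v_1^*+(1-\beta)v_0^* .\tag{6}$$
It follows that $dQ/d\Pr_0\le e^{C\epsilon nP}$ on $\mathcal C$. By (1), also $Q(\mathcal C^c)\le e^{CnP}(e^{-c\epsilon^2n}+e^{-n})$. This proves (a).

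For (b), note that given $\mathbf y$, column $i$ is determined by $z_i$ and an independent direction in $\mathbf y^\perp$. Replace every $z_i$ with $|z_i|>K$ by an independent copy conditioned to lie in $[-K,K]$, keeping the directions. Mark the new quantities with a prime.

On $\mathcal C$ we have $\|z-z'\|^2\le4X$ and $\|A-A'\|_F^2\le CX/n$. Moreover,
$$\Phi(s)=\tfrac P2\|z_s\|^2-\tfrac{P^2}2z_s^TG_s(I+PG_s)^{-1}z_s,$$
and the linear term $P\operatorname{tr}G_s=Pk$ of the log-determinant is unchanged. Thus, for all $s$,
$$|\ell(s)-\ell'(s)|\le C\big(PX+P^2\sqrt{nX}\big)\le X/16+CnP^4 .\tag{7}$$
Therefore $Me^{X/16}\le M'e^{X/8+CnP^4}$ on $\mathcal C$. Given $\mathbf y$, the matrix $A'$ is independent of $X$ and has the law of $A$ conditioned on $X=0$. The two bounds in (4) now give (b). ∎

**Lemma 3.** *Fix $\delta\in(0,1)$ and $R>0$. There is an event $\mathcal G\subset\mathcal C$ with $\Pr_0(\mathcal G^c)\le e^{-c(\delta,R)nP}$ on which:*

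1. *every interval of length $h\ge P$ contains at most $Cnh$ of the $|z_i|$;*
2. *every set $T$ with $|T|\le nP^{2/3}$ has $\|H_T\|\le C\epsilon$ and $\|\xi(v^*)_T\|^2\le C\epsilon n$;*
3. *$\sum_jH_{ij}^2\mu^t_j=k/m+O(\epsilon)$ for every $i$;*
4. *$|F(v)-nP^2J(v)|\le\delta nP^2$ whenever $\|v\|\le R$.*

*Proof:* Each assertion below holds outside an event of probability $e^{-cnP}$. Since $nP\ge n^{2/5}$, union bounds of polynomial size are harmless.

Part 1 follows from Chernoff's bound on a grid of intervals of length $P$, because $z_i$ has a bounded density. For $T=u\triangle t$ we have $\Gamma(u)=\sum_{i\in T}|z_i^2-\hat\tau^2|$. Part 1 therefore implies
$$|T|+\|z_T\|^2\le C\big(nh+\Gamma(u)/h\big),\qquad P\le h\le1.\tag{8}$$

Put $\omega=z/\|\mathbf y\|$. Write column $i$ as
$$\omega_i\frac{\mathbf y}{\|\mathbf y\|}+\sqrt{1-\omega_i^2}\,\frac{N_i}{\|N_i\|},$$
where, given $(\mathbf y,z)$, the $N_i$ are independent $\mathcal N(0,I/m)$ vectors in $\mathbf y^\perp$. Let $N$ be the matrix with columns $N_i$. All $|\omega_i|$ and $|\|N_i\|-1|$ are at most $\delta\sqrt P$, and $\|N\|\le C$. So, in operator norm,
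$$H=\omega\omega^T+N^TN-I+O(\delta\sqrt P).\tag{9}$$

For a fixed $v\neq0$, condition on $N(\mu(v)\circ z)$. Its norm is $(1+O(\delta\sqrt P))\|\mu(v)\circ z\|$, and $N$ remains Gaussian on the orthogonal complement of $\mu(v)\circ z$. With (9), this gives
$$\xi(v)=\chi z+\sigma g+b,\qquad\chi=O(1),\qquad\|b\|\le C\delta\sqrt{nP}.\tag{10}$$
Here $g\sim\mathcal N(0,I_n)$ is independent of $(\mathbf y,z)$, and $b$ also absorbs the component of $g$ along $\mu(v)\circ z$. The variance is
$$\sigma^2=\|\mu(v)\circ z\|^2/m=\big(\beta v_1^2+(1-\beta)v_0^2\big)/\rho+O(\epsilon).$$

There are $e^{O(nP^{2/3}K)}=e^{o(\epsilon^2n)}$ sets $T$ in part 2. For all of them, (F2) gives $\|(N^TN-I)_T\|\le C\epsilon$, and a chi-square bound gives $\|g_T\|^2\le\epsilon n$. Also $\|z_T\|^2\le K^2|T|+X\le C\epsilon n$. Part 2 follows from (9) and (10).

By (9), the sum in part 3 is $\sum_{j\ne i}\mu_j^t\langle N_i,N_j\rangle^2+O(\sqrt P)$. Since $\sum_j\mu_j^t=k$, Bernstein's inequality given $N_i$ proves part 3.

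Pointwise convergence of convex functions is locally uniform, so it suffices to prove part 4 for each fixed $v\ne0$, with error $O(\delta)nP^2$. By (10), and (8) with $h=P$,
$$f_v(u)=-\tfrac12(1+O(\delta))\Gamma(u)-P\sigma\langle u-t,z\circ g\rangle+O(\delta nP^2).$$
Let $F_0(\sigma)=\max_u\{-\frac12\Gamma(u)-P\sigma\langle u-t,z\circ g\rangle\}$. It is non-decreasing in $\sigma\ge0$, and a factor $1+O(\delta)$ on $\Gamma$ can be absorbed by rescaling $\sigma$ and $F_0$. It is thus enough to show, for fixed $\sigma>0$, that
$$F_0(\sigma)=\big(\tau\phi(\tau)\sigma^2+O(\delta)\big)nP^2.\tag{11}$$

Put $\theta_i=\big||z_i|-\hat\tau\big|/P$. The objective defining $F_0$ is $P\sum_{i\in T}Y_i$, where
$$Y_i=\sigma|z_i|\zeta_i-\theta_i(|z_i|+\hat\tau)/2$$
and the $\zeta_i=\pm g_i$ are i.i.d. standard normal given $z$. The only constraint is that $T$ has equally many elements inside and outside $t$.

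If $Y_i>0$, then $\zeta_i>\theta_i/(2\sigma)$ and $Y_i\le C\zeta_i+CP\zeta_i^2$. Hence $\mathbb E[e^{Y_i^+}\mid z]\le1+Ce^{-c\theta_i^2}$. By part 1 and Markov's inequality, $\sum_{\theta_i>L}Y_i^+\le\delta nP$ for a large constant $L$.

For any fixed $\delta'>0$, each grid interval of length $\delta'P$ within $O(\epsilon)$ of $\tau$ contains $(2\phi(\tau)+O(\delta'))\delta'nP$ of the $|z_i|$. Take $\delta'$ small in terms of $\delta$ and $L$. Bernstein's inequality given $z$, together with a Riemann sum on each side of $\hat\tau$, yields
$$\frac1{nP}\sum_{\theta_i\le L}Y_i^+=4\tau\phi(\tau)\int_0^\infty\mathbb E(\sigma\zeta-\theta)^+\,d\theta+O(\delta)=\tau\phi(\tau)\sigma^2+O(\delta).$$
This proves the upper bound in (11).

By the same argument, the numbers of indices with $\theta_i\le L$ and $Y_i>0$ inside and outside $t$ are both at least $cnP$, with $c$ independent of $\delta$. They differ by $O(\delta nP)$. Discarding the smallest terms on the larger side balances $T$ and loses a fraction $O(\delta)$ of the sum. This proves the lower bound. ∎

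The last lemma shows that the exponentially large sum $Z(u)$ is governed by the linear function $f_{v^*}$. Put
$$\eta=\epsilon nP^3+PX/\epsilon+\sqrt P\log n .$$

**Lemma 4.** *On $\mathcal G$, uniformly over all supports $u$,*
$$\log Z(u)-\log Z(t)=\gamma Pf_{v^*}(u)+O\big(\epsilon P\Gamma(u)+\eta\big).$$

*Proof:* Write $\Gamma=\Gamma(u)$, $D=nP^3+P\Gamma$ and $\xi=\xi(v^*)$. We claim that
$$P^2(|T|+\|z_T\|^2)\le CD,\qquad P^2\|H_T\|(|T|+\|z_T\|^2)+P^3\|\xi_T\|^2\le C\epsilon D.\tag{12}$$
The first bound is (8) with $h=P$. If $|T|\le nP^{2/3}$, the second follows from part 2 of Lemma 3. Otherwise, (8) with $h=cP^{2/3}$ gives $nP^{2/3}\le|T|+\|z_T\|^2\le C\Gamma P^{-2/3}$. The bounds $\|H\|\le C$ and $\|\xi\|^2\le Cn$ then suffice.

Now clip the entries of $z$ to $[-K,K]$, keeping $G$, $t$, $\Gamma$ and $D$ as they were. As in (7), this changes $\ell$ by $O(PX+P^2\sqrt{nX})=O(\eta)$. The same holds for $Pf_{v^*}(u)=P\langle u-t,\frac12z^2-Pz\circ\xi\rangle$. The vector $\xi$ moves by $O(\sqrt X)$, so (12) persists. We may therefore assume that all $|z_i|\le K$.

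Taylor expansion gives
$$\ell(s)=\text{const}+\tfrac P2\langle s,z^2\rangle+V(s)+\tfrac{P^3}2\|G_sz_s\|^2-\tfrac{P^3}6\operatorname{tr}G_s^3+O(nP^4),$$
where
$$V(s)=-\tfrac{P^2}2\langle s,z^2\rangle+P^2s^TBs,\qquad B_{ij}=-\tfrac12z_iH_{ij}z_j+\tfrac14H_{ij}^2 .$$
The matrix $B$ has zero diagonal, and $\|B\|\le CK^2$ because $\|H\circ H\|\le\|H\|^2$.

Replacing $s$ by $\pi s$ changes $\operatorname{tr}G_s^3$ by $O(|T|)$, since it perturbs $A\operatorname{diag}(s)A^T$ in rank at most $|T|$. It changes $\|G_sz_s\|^2=\|s\circ G(z\circ s)\|^2$ by at most $C\sqrt n\|z_T\|+q(s)$, where $q(s)=\|(G(z\circ s))_T\|^2$. By (12), $P^3\sqrt n\|z_T\|\le C\sqrt PD$. Hence
$$W_-(s)-C\epsilon D\le\ell(\pi s)-\ell(s)\le W_+(s)+C\epsilon D,\tag{13}$$
where $W_\pm$ are the quadratic polynomials
$$W_\pm(s)=\tfrac P2\langle\pi s-s,z^2\rangle+V(\pi s)-V(s)\pm P^3q(s).$$
Since $Z(u)/Z(t)=\mathbb E_{\nu_t}e^{\ell(\pi s)-\ell(s)}$, it remains to evaluate $\log\mathbb E_{\nu_t}e^{W_\pm}$.

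Take $p$ from Lemma 1 with center $t$ and $h=\frac P2z^2$, and let $\nu\le n^2p$ be the law in that lemma. Put $\bar V=V-\mathbb E_pV$. Then $\nu_t\le e^{\bar V+CnP^3}\nu/\mathbb E_\nu e^{\bar V}$. By Jensen's inequality and (F3),
$$1/\mathbb E_\nu e^{\bar V}\le n^2\,\mathbb E_pe^{-\bar V}\le n^2e^{CnP^4K^4}.$$
A second use of (F3) gives $\log\mathbb E_p(d\nu_t/dp)^2\le C(nP^3+\log n)$.

Let $\bar W$ be either of $W_\pm-\mathbb E_pW_\pm$. Its linear coefficients have squared norm $O(P^2K^2\Gamma)$, and its quadratic part has norm $O(P^2K^2)$. So (F3) gives $\log\mathbb E_pe^{\pm2\bar W/\sqrt P}\le CK^4D$. The Jensen and Cauchy–Schwarz inequalities now yield
$$\big|\log\mathbb E_{\nu_t}e^{\bar W}\big|\le\sqrt P\,\max_\pm\log\mathbb E_{\nu_t}e^{\pm\bar W/\sqrt P}\le C\sqrt P\,(K^4D+\log n).\tag{14}$$

Finally, we compute $\mathbb E_pW_\pm$. The vector $\Delta=\pi\tilde\mu-\tilde\mu$ vanishes off $T$, satisfies $\pi\Delta=-\Delta$, and equals $\gamma(u-t)+O(PK^2)$ entrywise. Summing over swapped pairs gives
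$$\langle\Delta,z^2\rangle=\gamma\langle u-t,z^2\rangle+O(PK^2\Gamma).$$
The terms containing $B$ contribute $P^2(2\Delta^TB\tilde\mu+\Delta^TB\Delta)$. The second of these is $O(\epsilon D)$ by (12). In the first, replacing $\Delta$ by $\gamma(u-t)$ and $\tilde\mu$ by $\mu^t$ costs $O(P^3K^4\sqrt{n|T|})=O(\epsilon D)$. The entries of $u-t$ sum to zero, so part 3 of Lemma 3 gives
$$2(u-t)^TB\mu^t=-\langle u-t,z\circ\xi\rangle+O(\epsilon|T|).$$
Also $\mathbb E_pq\le C(\|\xi_T\|^2+\|z_T\|^2+nP^2K^4+K^2|T|)$, so $P^3\mathbb E_pq=O(\epsilon D)$. Altogether, $\mathbb E_pW_\pm=\gamma Pf_{v^*}(u)+O(\epsilon D)$. Combining this with (13) and (14) proves the lemma. ∎

We now complete the proof of Theorem 1. Take $R$ large compared with $\|v\|+1$. On $\mathcal G$, the convex function $F$ is $O(nP^2)$-Lipschitz on the ball of radius $R-1$. Hence, for small $|h|$,
$$\max_u\{f_v(u)+\tfrac h2\Gamma(u)\}=(1-h)F\big(\tfrac v{1-h}\big)=F(v)+O(|h|nP^2).\tag{15}$$
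Lemma 4, together with (15) at $v^*$, gives
$$\lambda(u)=|\gamma|P\,[F(v^*)-f_{v^*}(u)]+O(\epsilon P\Gamma(u)+\eta).\tag{16}$$
Since $f_{2v}=2f_v+\Gamma/2$, we have $\Gamma(\hat s_v)\le2F(2v)=O(nP^2)$. So the error in (16) is $O(\eta)$ when $u=\hat s_v$.

The affine function $v'\mapsto f_{v'}(\hat s_v)$ lies below $F$ and touches it at $v$. By part 4 of Lemma 3, its gradient is $nP^2(\nabla J(v)+O(\sqrt\delta))$. Since $J$ is a quadratic form and $\sqrt P\log n\le\epsilon nP^3+o(1)$,
$$\lambda(\hat s_v)=\big(|\gamma|J(v-v^*)+O(\sqrt\delta)\big)nP^3+O(PX/\epsilon)+o(1)\quad\text{on }\mathcal G.$$

We insert this into (2). By Lemma 2(a) and (3), the event $\mathcal G^c$ contributes at most $e^{-cnP}$ to the expectation, which is negligible compared with $e^{-CnP^3}$. By Lemma 2(b) and Jensen's inequality,
$$\big|\log\mathbb E_Q[e^{\pm CPX/\epsilon}\mid\mathcal G]\big|\le C'(P/\epsilon)(1+nP^4).\tag{17}$$
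Since $\delta$ is arbitrary and $r/k\to\alpha$, the formula in Theorem 1 follows. Its last statement holds because $|\gamma_\alpha|J(v_\alpha)$ has a positive limit. ∎

### B. Proof of Theorem 2

Let $U=\|\mathbf y\|^2-m-nP\psi$, with $\psi$ as in (6). The following lemma shows that the energy identifies $\alpha$ under $Q$.

**Lemma 5.** $\ \mathbb E_Q\big[e^{P^{3/2}|U|/2};\mathcal C\big]\le2e^{C\epsilon nP^{5/2}}$.

*Proof:* Fix $(A,\mathbf y)\in\mathcal C$ and $|\theta|\le P$. Replacing $\mathbf y$ by $\sqrt{1-\theta}\,\mathbf y$ replaces $\ell$ by $\ell-\theta\Phi=\ell+O(nP^2)$. Hence (5) and (6) continue to hold along this path.

The derivative of $\log Z(u)$ in $\theta$ is $-\mathbb E_{\nu_u}\Phi$. If $u$ is optimal at either endpoint, this derivative equals $-nP\psi/2+O(\epsilon nP)$ throughout. Therefore
$$\log M(A,\mathbf y)=\log M(A,\sqrt{1-\theta}\,\mathbf y)+\theta nP\psi/2+O(|\theta|\epsilon nP).$$
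A change of variables gives
$$\mathbb E_0\big[M(A,\sqrt{1-\theta}\,\mathbf y)\,e^{\theta\|\mathbf y\|^2/2}\big]=(1-\theta)^{-m/2}\,\mathbb E_0M .$$
It follows that $\mathbb E_Q[e^{\theta U/2};\mathcal C]\le\exp(m\theta^2/2+C|\theta|\epsilon nP)$. Taking $\theta=\pm P^{3/2}$ proves the lemma. ∎

Since $\psi=\beta-\frac rk\cdot\frac{\beta-\kappa}{1-\kappa}$, we have $\|v_{\hat\alpha}-v^*\|\le C|U|/(nP)$. On $\mathcal G$, both $F$ and its supporting affine function $v\mapsto f_v(\hat s_{\rm EC})$ are $O(nP^2)$-Lipschitz on a fixed ball containing these two points. They agree at $v_{\hat\alpha}$, and $\Gamma(\hat s_{\rm EC})=O(nP^2)$ as before. So (16) gives
$$\lambda(\hat s_{\rm EC})\le CP^2|U|+C\eta .$$
By Lemma 5 and Jensen's inequality,
$$\log\mathbb E_Q[e^{CP^2|U|}\mid\mathcal G]\le C'\sqrt P\,(1+\epsilon nP^{5/2}).$$
Combining this with (17) by Cauchy–Schwarz gives $\log\mathbb E_Q[e^{\lambda(\hat s_{\rm EC})}\mid\mathcal G]\le C\epsilon nP^3+o(1)$.

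The event $\mathcal G^c$ is negligible as before, because $v_{\hat\alpha}$ is bounded. Finally, $-\log\mathbb E_Qe^{-\lambda}\le\log\mathbb E_Qe^{\lambda}$, so (2) proves the theorem for either sign of $\gamma$. ∎

### C. Proof of Proposition 1

The density $d\Pr/d\Pr_0$ is the average of $e^\ell$ over all supports. The uniform law on supports is at most $n+1$ times the product measure with mean $\kappa$. The proof of Lemma 2 therefore applies with $\Pr$ in place of $Q$, taking $\mathcal R(u)$ to be all supports and $\mu^u\equiv\kappa$.

Thus, with probability tending to one, the events $\mathcal G$ for $\alpha$ and $\alpha'$ both hold and $\eta=o(nP^3)+o(1)$. By (1), the posterior probability of $\mathcal R(u)$ is then at most $e^{-cn}$. So $\Lambda(u;\alpha\mid A,\mathbf y)=\lambda(u)+o(1)$, uniformly in $u$.

Mark the quantities for $\alpha'$ with a prime, and let $\bar v=(v^*+v^{*\prime})/2$. Adding two instances of (16) and using (15), we obtain for every $u$
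$$\begin{aligned}\frac{\lambda(u)}{|\gamma|}+\frac{\lambda'(u)}{|\gamma'|}&\ge P\big[F(v^*)+F(v^{*\prime})-2f_{\bar v}(u)-C\epsilon\Gamma(u)\big]-C\eta\\&\ge\big[J(v^*)+J(v^{*\prime})-2J(\bar v)-C\delta\big]nP^3-C\eta .\end{aligned}$$
The three values of $J$ combine to $\frac12J(v^*-v^{*\prime})$, and $\delta$ is arbitrary. ∎
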